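# A Short Proof That First-Order Definite Theories Are Learnable via Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Selman and Fern [8] that first-order definite theories are exactly learnable from equivalence and membership queries. Their proof uses three lemmas about pairing, an operation that merges examples. We show that learnability needs none of them. In their model a minimal positive example is a renamed target clause, so a learner that only deletes literals recovers a new clause from every counter-example. The argument takes a few lines and removes the factor $k^k$ from the query bound, where $k$ is the number of variables per clause. Since the original theorem names a particular algorithm, we also give a short, complete proof of the original bounds for that algorithm.

## 1 Introduction

This note is motivated by the question of how much is needed to prove that definite theories can be learned from a teacher. Suppose the target has $m$ clauses with at most $k$ variables each, over a set $P$ of predicates of arity at most $a$, and that examples have at most $n$ objects. Put $N=|P|k^a$. The main result of Selman and Fern [8, Theorem 1] is that their algorithm Learn-MQ reaches an equivalent hypothesis after at most

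$$mN \text{ equivalence queries and } mN(n+mk^k) \text{ membership queries.}$$

Learn-MQ stores approximations to the target clauses and refines them by pairing them with counter-examples. Its analysis uses lemmas on when a positive pairing exists, why pairing makes progress, and how many approximations are stored. The first of these is stated in [8] without proof.

We first prove learnability within these bounds without using approximations or pairing. Our hypothesis is always a subset of the target, and it is complete after at most $m$ equivalence queries and $m(n+N)$ membership queries (Theorem 1). We then prove the statement about Learn-MQ itself, by splitting a run into at most $m$ decreasing chains (Theorem 2). This also identifies a degenerate case in which the published bound needs $N+1$ in place of $N$. Each proof uses only Lemma 1 below, and neither depends on the other.

## 2 Previous Work

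Shrinking every counter-example to a minimal positive example is Angluin's method for monotone DNF [1], which builds on a procedure of Valiant [9]. Theorem 1 transfers that method to the model of [8]. We know of no earlier statement of this transfer, but the method is theirs.

Refining a list of stored examples by intersection is due to Angluin, Frazier and Pitt [2]. Khardon [6] lifted it to first-order Horn theories by means of object deletion and pairing, and Learn-MQ adapts his algorithm. Our proof of Theorem 2 condenses the counting argument of [2, 6, 8]. Arias and Khardon [3] showed that pairing-based algorithms can make exponentially many queries.

Deleting single literals is also familiar in first-order learning. Reddy and Tadepalli [7] combine it with least general generalization. Work on schema mappings and unions of conjunctive queries [4, 5] combines it with products of examples. These algorithms merge examples because, under ordinary subsumption, a minimal positive example may identify variables. For instance, $p(c,c)\to q(c)$ is minimal for the target $p(X,Y)\to q(X)$. Our observation is that the injective substitutions of [8] remove this obstacle. We make no claim about Khardon's settings of learning from interpretations or from entailment.

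## 3 Preliminaries

A *definite clause* is a finite set of function-free literals over $P$ of which exactly one, the *head*, is positive. The others form the *body*. We write $\mathcal H_D(P)$ for the class of finite sets of definite clauses without constants.

**Problem Setup.** An *example* is a ground definite clause, and its constants are called *objects*. A clause $C$ *covers* an example $E$ if $C\theta\subseteq E$ for some injective map $\theta$ from the variables of $C$ to objects. A theory covers $E$ if one of its clauses does, and two theories are *equivalent* if they cover the same examples. An example is *positive* if the target $T\in\mathcal H_D(P)$ covers it, and *negative* otherwise. A set of literals that has lost its head is treated as negative.

The symbols $m,k,a,n,N$ are as in the introduction, with $k\ge1$. At most $N$ atoms can be formed from $k$ objects.

A *copy* of an example is its image under an injective renaming of objects. The clause $\mathrm{variabilize}(s)$ is obtained from an example $s$ by turning distinct objects into distinct variables. It covers exactly those examples that contain a copy of $s$. Since injections compose,

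$$\text{an example that contains a copy of a positive example is positive.}\tag{1}$$

**Standard Query Types.** The learner has two ways to consult the teacher.

**Definition 1.** The *equivalence query* $\mathrm{EQ}(H)$ returns "done" if $H$ is equivalent to $T$. Otherwise it returns a *counter-example*, which is covered by exactly one of the two theories.

**Definition 2.** The *membership query* $\mathrm{MQ}(E)$ reports whether $E$ is positive.

As in the proof in [8], we count the queries made until the hypothesis is equivalent to $T$. One further EQ then confirms it.

## 4 Base Algorithms

**Minimizing Examples.** Both learners use the following routine. Its input is a positive example $E$ and a list $\mathcal B$ of sets of literals.

```
1  for each B in 𝓑 do
2  |  if MQ(E − B) then E = E − B
3  return E
```
Algorithm Drop: Makes one pass of deletions over a positive example.

The output is a positive subset of the input, and a single pass is enough in the following sense.

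**Lemma 1.** *Let $F=\mathrm{Drop}(E,\mathcal B)$ and let $D\subseteq F$ be positive. Every $B\in\mathcal B$ that is disjoint from $D$ is disjoint from $F$.*

*Proof.* When $B$ is tried, the current example contains $F$ and hence $D$. With $B$ removed it still contains $D$, so it is positive by (1), and $B$ is deleted. □

The routine $\text{Min-MQ}(E)$ of [8] is Drop with one set for each object of $E$, consisting of the literals that mention that object. It uses at most $n$ MQs. Its output is positive, so it contains $C\theta$ for some $C\in T$ and injective $\theta$. By Lemma 1 with $D=C\theta$, no object outside $C\theta$ survives. Hence

$$\text{Min-MQ}(E)\text{ has at most }k\text{ objects, and so at most }N\text{ body literals.}\tag{2}$$

### 4.1 Learning by deletion

**Overview.** Our learner deletes objects, then deletes body literals, and keeps what remains.

```
1  H = ∅
2  repeat
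3  |  E = EQ(H)
4  |  if E = done then return H
5  |  E' = Min-MQ(E)
6  |  F = Drop(E', the singletons {ℓ} with ℓ in the body of E')
7  |  H = H ∪ {variabilize(F)}
```
Algorithm Learn-Drop: Learns $\mathcal H_D(P)$ without merging examples.

**Correctness and Complexity.** Both bounds below are at most the corresponding bounds of [8].

**Theorem 1.** *For every $T\in\mathcal H_D(P)$, Learn-Drop reaches an equivalent hypothesis after at most $m$ EQs and $m(n+N)$ MQs.*

*Proof.* Identify clauses that differ only in the names of their variables. We show by induction that each round adds a new clause of $T$ to $H$.

Suppose $H\subseteq T$. A counter-example $E$ is then positive and not covered by $H$. So $F$ is positive, and $C\theta\subseteq F$ for some $C\in T$ and injective $\theta$. The two sets have the same head, and by Lemma 1 every body literal outside $C\theta$ has been deleted. Thus $F=C\theta$. Since $\theta$ is injective and $C$ has no constants, $\mathrm{variabilize}(F)=C$. This clause covers $E$, so it was not already in $H$.

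There are therefore at most $m$ rounds. By (2), each uses at most $n+N$ MQs. □

### 4.2 Learning by pairing

**Overview.** We now turn to the algorithm of [8]. Given examples $s$ and $E'$, consider a one-to-one matching between their objects that matches every object of the example with fewer objects. The resulting *pairing* $J$ consists of the literals of $s$ that the matching carries into $E'$. Thus $J\subseteq s$, and $E'$ contains a copy of $J$. (In [8] that copy is stored instead, which changes only the names of objects.) Two examples with at most $k$ objects each have at most $k^k$ matchings.

We view the stored examples as occupying *slots* in a list $S$.

```
1  S = empty list
2  repeat
3  |  H = {variabilize(s) : s in S};  E = EQ(H)
4  |  if E = done then return H
5  |  E' = Min-MQ(E)
6  |  ask MQ(J) for each s in S and each pairing J of s with E',
   |     stopping at the first positive J
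7  |  if one is found then overwrite that s with J
8  |  else open a new slot holding E'
```
Algorithm Learn-MQ [8], with its subroutine Pair-MQ written out in lines 6–8.

**Correctness and Complexity.** Call a run *degenerate* if some counter-example repeats its head atom in its body and, in addition, some target clause has an empty body. The count of literals in [8] allows each atom to occur only once in an example, and so tacitly excludes such runs.

**Theorem 2 (Selman and Fern).** *For every $T\in\mathcal H_D(P)$, Learn-MQ reaches an equivalent hypothesis after at most $mN$ EQs and $mN(n+mk^k)$ MQs on every non-degenerate run. On degenerate runs the same holds with $N+1$ in place of $N$.*

*Proof.* Only positive examples are stored. By (1), each counter-example $E$ is therefore positive and contains no copy of a member of $S$. An overwrite replaces $s$ by a subset $J$, and $J\neq s$ because $E$ contains a copy of $J$. So the successive contents of a slot form a strictly decreasing chain, and each round contributes one term to one chain.

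Stop the run after any finite number of rounds. Label each chain with a target clause that covers its last term, and hence all its terms. Suppose two chains had the same label $C$. In the round that opened the later slot, we would have $C\theta\subseteq s$ and $C\theta'\subseteq E'$ with $\theta,\theta'$ injective, where $s$ is the content of the earlier slot. A matching that extends $X\theta\mapsto X\theta'$ would give a pairing containing $C\theta$. That pairing is positive, so no slot would have been opened. Hence there are at most $m$ chains.

Along a chain the body size strictly decreases, and by (2) it lies in $\{0,\dots,N\}$. Size $0$ requires a target clause with an empty body. Size $N$ requires the body to use every atom on its objects, including the head atom, which then also occurs in the body of the counter-example that opened the slot. So a chain has at most $N$ terms, or $N+1$ on a degenerate run.

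This allows at most $mN$ rounds, or $m(N+1)$ respectively. Each uses one EQ and at most $n+mk^k$ MQs. □

*Example 1.* The exception cannot be removed. Let $P=\{p,q\}$ with both predicates unary, and let $T=\{\to q(X)\}$, so that $mN=2$. The teacher can return three counter-examples in turn:

$$p(c),q(c)\to q(c);\qquad p(c)\to q(c);\qquad \to q(c).$$

Omitting the first gives a non-degenerate run with exactly $mN$ counter-examples.

## 5 Object-based Queries

Theorem 1 also simplifies learning from two further kinds of teacher considered in [8].

**Definition 3.** On a positive example $E$, a *relevant object query* (ROQ) returns a minimal set $Q$ of objects such that $E[Q]$ is positive. Here $E[Q]$ consists of the literals of $E$ whose objects all lie in $Q$.

**Definition 4.** An equivalence oracle is *negatively-biased* if it returns a negative counter-example whenever there is one.

**Proposition 1.** *Every $T\in\mathcal H_D(P)$ can be learned with at most $m$ EQs, $m$ ROQs and $mN$ MQs. With a negatively-biased oracle, $m(N+1)$ EQs and $m$ ROQs suffice, and no MQs are needed.*

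*Proof.* By minimality, $Q$ is the set of objects of some $C\theta\subseteq E$ with $C\in T$. So $E[Q]$ has at most $k$ objects and can replace $\text{Min-MQ}(E)$ in Learn-Drop. The proof of Theorem 1 gives the first claim.

For the second, simulate $\mathrm{MQ}(D)$ by $\mathrm{EQ}(\{\mathrm{variabilize}(D)\})$. If $D$ is positive, there is no negative counter-example, by (1). If $D$ is negative, then $D$ itself is a negative counter-example, so the oracle must return one. □

For comparison, the bounds in [8, Theorem 2] for the negatively-biased setting are $mN(1+mk^k)$ EQs and $mN$ ROQs.

## 6 Summary and Future Work

When coverage is injective, minimal positive examples are renamed target clauses. This fact gives the learnability of definite theories with smaller query bounds and no merging. The bounds for Learn-MQ follow from the same deletion lemma and a count of chains.

Deletion still asks the teacher about examples that the learner has constructed, which is a practical concern raised in [8]. It would be useful to know whether people find it easier to say that a single fact in their own example is needed than to label a pairing of two examples.
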